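# Sharp smoothness requirements for doubly robust tests of a continuous treatment effect with a discrete confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust tests of a constant dose-response curve assume that the product of two nuisance estimation errors is small. We determine how much nuisance regularity is really needed. The dose is scalar, the confounder has a fixed number $J\ge2$ of levels, positivity is strict, and conditional second moments are bounded. The propensity density is $\alpha$-Hölder, the outcome regression is $\beta$-Hölder, and the curve is $s$-Hölder, where $\alpha,\beta\in[0,1]$ are not both zero and $s\ge1$. We find the minimax $L_2$ separation rate up to constants. It equals the unconfounded rate exactly when $\alpha+\beta\ge 2s/(4s+1)$. Below that threshold there are further phases, some governed by clusters of observations with two different length scales. We also find the rate in the doubly robust model, where one nuisance function is Hölder and the other is merely bounded. Not knowing which is which costs only a constant factor. Finally, if both are only assumed continuous, no test is pointwise valid and consistent, even with a binary confounder.

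## 1 Introduction

Suppose a dose $A$ is recorded in an observational study, and we ask whether the curve $\theta(a)=\mathbb E(Y^a)$ is constant. This is a weak null hypothesis, since effects in different subgroups may cancel. Testing it requires some control of the propensity density or of the outcome regression.

Doss, Weng, Wang, Moscovice and Chantarat (2022) gave a nonparametric doubly robust test for twice differentiable curves. They obtained its null distribution, justified a wild bootstrap, and proved power against departures in a fixed direction of order larger than $n^{-17/40}$. Besides entropy conditions, they require the product of the two nuisance errors to be $o(n^{-9/20})$.

We ask how far such conditions can be weakened by any test. We take a confounder with $J$ levels, so that the whole difficulty comes from the continuity of the dose. Let the propensity, regression and curve have Hölder exponents $\alpha,\beta\in[0,1]$ and $s\ge 1$, with $\alpha+\beta>0$. Put $t=2+1/(2s)$ and
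$$
S_0=0,\qquad S_1=\frac1{\alpha+\beta},\qquad S_m=\frac{m-\alpha/\beta}{\beta+(m-1)\alpha}\quad(m\ge2).
$$
Our main result is that the minimax separation rate is $n^{-r}$, without logarithmic factors, where
$$
r=r_J(\alpha,\beta):=\min_{m\in\mathcal M}\frac{m+1}{t+S_m},\qquad
\mathcal M=\begin{cases}\{0,\dots,J-1\},&2\alpha<\beta,\\ \{0,1\},&2\alpha\ge\beta.\end{cases}\tag{1.1}
$$

The term $m=0$ is the unconfounded rate, and $m=1$ comes from pairs of observations with nearly equal doses. For $m\ge2$ and $\alpha>0$, the relevant configuration is a tight cluster of $m$ observations together with one more at a polynomially larger distance. A lower bound using a single scale gives the wrong exponent when one of these terms is the strict minimum.

We also construct one test that is rate optimal when either nuisance function may be merely bounded. A last result shows that continuity of both is insufficient even in pointwise asymptotics. Our tests use the smoothness parameters and conservative critical values. They establish rates and are not intended to replace the bootstrap in practice.

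Subsections 1.1 and 1.2 review related work. Section 2 gives the model and the test, Section 3 states the results, and the appendices contain the proofs.

### 1.1 Literature on nonparametric hypothesis testing

The rate $n^{-2s/(4s+1)}$ and the method of random signs go back to Ingster (1993). Tests based on bins attain this rate for high smoothness as well (Arias-Castro, Pelletier and Saligrama, 2018). Shah and Peters (2020) showed that uniformly valid tests of conditional independence have trivial power. Our Theorem 3.3 combines a mixture argument of that kind with the Baire category theorem; see Dembo and Peres (1994) for topological criteria of testability.

The closest work technically is that of Aronow and Lopatto (2026) on variance estimation under a rough random design. Our lower bound follows their general plan: specify a correction by interpolation, separate its variables, absorb the resulting signed measure into a prior, and factor the likelihood over clusters. They, and Hou and Li (2026) for conditional treatment effects, use two scales when the design is unrestricted and regression smoothness exceeds one. Here the second scale arises for exponents below one, and it is caused by smoothness of the design. Our interpolation is in the stratum counts.

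### 1.2 Literature on continuous treatment effects

The test of Doss et al. smooths the pseudo-outcomes of Kennedy, Ma, McHugh and Small (2017). Westling (2022) and Hudson et al. (2023) give other tests of flatness, and Ham, Wu and Cui (2026) extend the approach to proximal models. Bonvini and Kennedy (2022) and Zhang, Liu and Zhang (2026) give higher-order estimators of the curve. We know of no earlier matching Hölder upper and lower bounds for the testing problem.

The term $m=1$ in (1.1) is the testing analogue of the rates of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and Kennedy, Balakrishnan, Robins and Wasserman (2024). Our upper bound truncates multilinear wavelet expansions, an idea due to Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen Tchetgen and van der Vaart (2008).

## 2 Setup and method

### 2.1 Notation, data and setup

We observe $n$ independent copies of $(L,A,Y)$, with $L\in\{1,\dots,J\}$, $A\in[0,1]$ and $J\ge 2$ fixed. Let $p_l=P(L=l)$, and let $\pi_l$ be the density of $A$ given $L=l$. Put $\mu_l(a)=\mathbb E(Y\mid L=l,A=a)$ and $q_l=\pi_l\mu_l$. Define
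$$
\theta=\sum_l p_l\mu_l,\qquad d(P)=\inf_{\xi\in\mathbb R}\|\theta-\xi\|_2,\qquad [f]_\gamma=\sup_{a\ne a'}\frac{|f(a)-f(a')|}{|a-a'|^\gamma}.
$$
For a class $\mathcal Q$ of laws, let
$$
R_n(\rho)=\inf_\phi\Big\{\sup_{P\in\mathcal Q:\,d(P)=0}\mathbb E_P\phi+\sup_{P\in\mathcal Q:\,d(P)\ge\rho}\mathbb E_P(1-\phi)\Big\},
$$
where the infimum is over all tests. We say that $\mathcal Q$ has *separation rate* $n^{-r}$ if for every $\epsilon>0$ there are $0<c<C$ with
$$
\limsup_n R_n(Cn^{-r})\le\epsilon,\qquad \liminf_n R_n(cn^{-r})\ge1-\epsilon .
$$
Constants may depend on the parameters of the class, but not on $n$ or $P$.

### 2.2 Proposed method

Given a target exponent $r\le 1/t$, put $\kappa=1-tr$. After discarding at most half of the sample, assume $n=2^\ell$. Let $K_j$ denote averaging over dyadic intervals of length $2^{-j}$, and let $\Delta_j=K_j-K_{j-1}$. With $\hat p_l$ the sample proportions, define
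$$
y^*=1+\frac{\kappa}{J-1},\qquad j^*=\lceil \ell y^*\rceil,
$$
$$
W=\prod_lK_{j^*}\pi_l,\qquad F_0=\sum_l\hat p_l\,K_{j^*}q_l\prod_{l'\ne l}K_{j^*}\pi_{l'} .
$$
The function $F_0$ approximates $W\theta$ and involves no division by a propensity.

A *monomial* is a known bounded function times a bounded number of factors $K_jf$ or $\Delta_jf$, with $f\in\{\pi_l,q_l\}$ and $j\ge\ell$. Its *estimate* replaces $\pi_l$ by an empirical dose distribution from stratum $l$, and $q_l$ by the $Y$-weighted version. Each factor uses a different subsample, so the estimate is unbiased given the stratum labels. The test is as follows.

1. Split each stratum into a fixed number of nearly equal subsamples, reserving one for a pilot histogram.
2. Add to $F_0$ the correcting monomials of Appendix B, Step 3. Call the result $F$.
3. Compute estimates $(\hat F_1,\hat W_1)$ and $(\hat F_2,\hat W_2)$ of $(F,W)$ on disjoint sets of subsamples.
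4. Let $k\in[n^{r/s},2n^{r/s})$ be a power of two, and let $\Pi$ average over $k$ equal bins. With $B$ as in Subsection 2.3 and $C_1$ a large constant, reject if
$$
\min_{|\xi|\le B}T(\xi)>C_1n^{-2r},\qquad T(\xi):=\big\langle\Pi(\hat F_1-\xi\hat W_1),\,\Pi(\hat F_2-\xi\hat W_2)\big\rangle .
$$

### 2.3 Assumptions

Fix $B\ge2J$, $s\ge1$ and $\alpha,\beta\in[0,1]$.

**Assumption I.** Consistency and ignorability hold, so that $\theta(a)=\mathbb E(Y^a)$.

**Assumption D.** For all $l$, we have $p_l\ge1/B$, $1/B\le\pi_l\le B$ and $\mathbb E(Y^2\mid L,A)\le B^2$.

**Assumption S.** For all $l$, $[\pi_l]_\alpha\le2B$ and $[\mu_l]_\beta\le2B$. The first $\lceil s\rceil-1$ derivatives of $\theta$ are bounded by $B$, and $[\theta^{(\lceil s\rceil-1)}]_{s+1-\lceil s\rceil}\le B$.

Let $\mathcal P(\alpha,\beta)$ be the resulting class. An exponent of zero imposes nothing beyond Assumption D. Assumption I serves only for interpretation.

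## 3 Main results

**Theorem 3.1.** *If $\alpha+\beta>0$, then $\mathcal P(\alpha,\beta)$ has separation rate $n^{-r_J(\alpha,\beta)}$.*

*If also $J\ge3$, the lower bound with exponent $r_{J-1}(\alpha,\beta)$ holds on the subclass where $A$ is uniform, $Y=\pm1$, $|\mu_l|\le1/2$, the nuisance functions are continuous, and $\theta$ is infinitely differentiable.*

Doss et al. assume a twice differentiable marginal dose density. The second statement puts the lower bound inside their Assumptions I and D, at the cost of one stratum.

**Remark 3.1.** Since $S_m\le mS_1$, the unconfounded rate is attained if and only if $\alpha+\beta\ge2s/(4s+1)$. For $s=2$, the rate $n^{-4/9}$ thus needs exactly $\alpha+\beta\ge4/9$. At the usual optimal nuisance rates, the product condition of Doss et al. instead reads
$$
\frac\alpha{2\alpha+1}+\frac\beta{2\beta+1}>\frac9{20}.
$$
If one nuisance function cannot be estimated, this asks for more than $9/2$ derivatives of the other, where $4/9$ of a derivative suffices. Their condition does deliver an asymptotically exact level, which we do not claim.

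**Remark 3.2.** Take $s=2$, $\beta=1/10$ and $\alpha=1/50$. The exponent is $24/127\approx0.189$ for $J=2$, and $4/23\approx0.174$ for every $J\ge3$. A single-scale construction replaces $S_m$ by $m/(\beta+m\alpha)$ and gives only $0.181$. For any $\alpha>0$ the sequence $S_m$ is bounded, so the exponent eventually stops depending on $J$.

*Proof outline for Theorem 3.1.* For the upper bound, the bias of $F_0$ telescopes over dyadic levels. We expand each increment into monomials and then drop it, keep it, or keep it with one factor coarsened. A linear program shows that some choice always meets both the bias and the variance targets. It has only finitely many tight points, which removes logarithmic factors.

For the lower bound, imagine an adversary who sees the doses first. Within each short interval, it assigns the whole treatment effect to a stratum that is unobserved there. We write this rule as a polynomial of degree $m$ in the local stratum counts. A prior that couples $\pi$ with $\mu$ can imitate such a polynomial without seeing the doses. The top-degree term needs the most roughness from $\pi$, so we spread it over a wider interval, where it needs less from $\mu$. This produces the second scale. Appendices A–C give the details. $\square$

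Next we consider the doubly robust model, in which the statistician does not know which nuisance function is regular.

**Theorem 3.2.** *Let $\alpha,\beta\in(0,1]$. The union $\mathcal P(\alpha,0)\cup\mathcal P(0,\beta)$ has separation rate $n^{-r}$, where*
$$
r=\min\{r_J(\alpha,0),r_J(0,\beta)\}=\min\Big\{\frac1t,\ \frac2{t+1/\alpha},\ \frac J{t+(J-1)/\beta}\Big\}.
$$

Double robustness therefore costs nothing beyond the harder of the two models. The two nuisance functions are not interchangeable, however. If $J\ge3$ and $\alpha=\beta<1/t$, a smooth propensity gives a strictly faster rate than an equally smooth regression.

Finally, the guarantees of Doss et al. are pointwise in the law, so one might hope to drop the rate conditions altogether. Let $\mathcal C$ consist of the laws with $J=2$, $p_1=p_2=1/2$, $A$ uniform, $Y=\pm1$, continuous $\pi_l\in[1/2,3/2]$, continuous $\mu_l\in[-1/2,1/2]$, and $\theta\in C^\infty$. These laws are compatible with their Assumptions I and D.

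**Theorem 3.3.** *Suppose tests $\phi_n$ satisfy $\limsup_n\mathbb E_P\phi_n\le\alpha_0$ for each $P\in\mathcal C$ with a constant curve. For every $\epsilon>0$ and every nonconstant $\psi\in C^\infty[0,1]$, there is a fixed $Q\in\mathcal C$ whose curve is a positive multiple of $\psi$ and for which $\limsup_n\mathbb E_Q\phi_n\le\alpha_0+\epsilon$.*

## A Lemmas on the exponent

Let $r$ be given by (1.1), and write $\lambda=\alpha/\beta$ when $\beta>0$. Then $r<1/2$, $0\le\kappa<1$, and
$$
rS_m-m\le\kappa\qquad(m\in\mathcal M),\tag{A.1}
$$
with equality exactly at the minimizers in (1.1).

**Lemma A.1.** *Suppose the smallest minimizer $m$ is positive. There are $y\ge y'>1$ with*
$$
(m-1)(y-1)+(y'-1)=\kappa,\qquad \{\beta+(m-1)\alpha\}y\le r,\qquad \beta y'+m\alpha y=r.
$$
*In particular, $\beta+(m-1)\alpha<1/2$ and $m\alpha<1/2$.*

*Proof.* If $m=1$, take $y=y'=rS_1=1+\kappa$. Here $\kappa>0$ because $0$ is not a minimizer.

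If $m\ge2$, take $y=r/\{\beta+(m-1)\alpha\}$ and $y'=(1-\lambda)y$. The three displayed relations follow directly. It remains to show that $y'>1$. For $M\ge1$ we have $M/(\beta+M\alpha)\le S_M$. This is an equality for $M=1$, and otherwise reduces to $\lambda(M-1-M\lambda)\ge0$, which holds since $\lambda<1/2$. If $y'\le1$, it follows that
$$
\kappa\le(m-1)(y-1)\le rS_{m-1}-(m-1),
$$
so $m-1$ is also a minimizer, a contradiction. $\square$

For $p\ge0$, consider $\mathbf y=(y,y_1,\dots,y_p)$ and $z$ in the polytope
$$
y^*\le y\le3,\qquad 1\le y_u\le y,\qquad 1\le z\le y.\tag{A.2}
$$
Put $U=\sum_uy_u$ and
$$
b_0=(\alpha+\beta)y+\alpha U,\qquad b(z)=\min(\beta z+\alpha y,\ \beta y+\alpha z)+\alpha y+\alpha U,
$$
$$
\operatorname{cost}(z)=y+z+U-p-2 .
$$

**Lemma A.2.** *Let $\alpha>0$ and $J\ge3$. Suppose $b_0\le r$, and either $z=1$ or $b(z)\le r$. Then $\operatorname{cost}(z)\le\kappa$. For each $p$, equality holds at only finitely many points.*

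*Proof.* By (A.1), $r\le(\alpha+\beta)(1+\kappa)$, so $y\le1+\kappa<2$. This settles the case $z=1$, $p=0$. If $z=1$ and $p\ge1$, remove $y_p$ from $\mathbf y$ and use it as $z$. The cost is unchanged, and the new $b_0$ and $b(z)$ are at most the old $b_0$. We may therefore assume $b(z)\le r$.

*Case $\alpha\ge\beta$.* For $1\le v<2$ we have $(\alpha+\beta)(v-1)<\alpha v$. Hence
$$
(\alpha+\beta)\operatorname{cost}(z)<(\alpha+\beta)(y-1)+\alpha(z+U)=b(z)-(\alpha+\beta)\le(\alpha+\beta)\kappa .
$$

*Case $\beta/2\le\alpha<\beta$.* Here $\beta(y_u-1)\le\alpha y_u$, so
$$
\beta\operatorname{cost}(z)\le\beta(z-1)+2\alpha(y-1)+\alpha U\le r-\beta-2\alpha<\beta\kappa .
$$

*Case $\lambda<1/2$.* Put $R=r/\beta$. The two constraints give
$$
(1+\lambda)y+\lambda U\le R,\qquad y+z+U\le R+(1-2\lambda)y+(1-\lambda)U.\tag{A.3}
$$
Suppose first that $p\le J-3$. On the triangle cut out by the first inequality and $0\le U\le py$, the right side of the second has a unique maximizer, namely $y=R/\{1+(p+1)\lambda\}$ and $U=py$. The maximum is $rS_{p+2}$. Thus $\operatorname{cost}(z)\le rS_{p+2}-(p+2)\le\kappa$, and equality determines $(\mathbf y,z)$.

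Now suppose $p\ge J-2$, and put $M=J-1\ge2$. By (A.1), $R\le My^*\{1+(M-1)\lambda\}/(M-\lambda)$. Eliminating $U$ from (A.3) and using $y\ge y^*$ gives
$$
y+z+U\le\frac{R-(1-\lambda+\lambda^2)y^*}{\lambda}\le y^*\Big(M+\frac{1-\lambda+\lambda^2}{M-\lambda}\Big)\le My^*+\frac{y^*}M .
$$
The right side is less than $M+\kappa+1$. Since $p+2\ge M+1$, the cost is less than $\kappa$. $\square$

## B Proof of the upper bound in Theorem 3.1

We condition on the stratum labels. With probability tending to one, every stratum has at least $n/(2B)$ observations and $\max_l|\hat p_l-p_l|\le n^{-r}$. We work on this event, on which $\|\sum_l\hat p_l\mu_l-\theta\|_\infty\le Cn^{-r}$.

**Step 1 (variance).** Let $G$ be a monomial with factors at levels $j_1\ge j_2\ge\cdots\ge\ell$. Define its *cost* as $\sum_{u\ge2}(j_u/\ell-1)$. We claim that for every $\varphi\in L_2$,
$$
\operatorname{Var}\langle\varphi,\hat G\rangle\le C\|\varphi\|_2^2\,n^{\text{cost}-1}.\tag{B.1}
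$$
Write each estimated factor as its bounded mean plus a centered error $Z_u$. These errors are independent. Since $K_j$ and $\Delta_j$ are orthogonal projections, Assumption D gives
$$
\mathbb EZ_u(a)^2\le C2^{j_u}/n,\qquad \mathbb E\langle\Psi,Z_u\rangle^2\le C\|\Psi\|_2^2/n
$$
for any fixed $\Psi$. Expand the product. In each term containing errors, condition on all but the error of highest level. Apply the second bound to that error and the first bound to the others. Because $2^{j_u}/n\ge1$, this proves (B.1).

In particular, the estimates of $W$ and $F_0$ have variance at most $C\|\varphi\|_2^2n^{\kappa-1}$.

**Step 2 (telescoping the bias).** Put $\mu_l^{(j)}=K_jq_l/K_j\pi_l$, so that $F_0=W\sum_l\hat p_l\mu_l^{(j^*)}$. On each interval of level $j$, the difference $\mu_l^{(j)}-K_j\mu_l$ is the covariance of $\pi_l$ and $\mu_l$ divided by $K_j\pi_l$. It is therefore $O(2^{-j(\alpha+\beta)})$.

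Let $\bar j=\max\{j^*,\lceil\ell r/(\alpha+\beta)\rceil\}$ and
$$
F^\circ=F_0+\sum_l\hat p_l\sum_{j^*<j\le\bar j}W\big(K_{j-1}\mu_l^{(j)}-\mu_l^{(j-1)}\big).
$$
The sum telescopes after applying $K_{j^*}$, so
$$
\|\Pi F^\circ-\Pi(W\theta)\|_\infty\le Cn^{-r}.\tag{B.2}
$$
If $\alpha=0$ or $J=2$, then (A.1) gives $\bar j=j^*$. In that case we take $F=F_0$ and go to Step 4. Assume now that $\alpha>0$ and $J\ge3$.

Suppress $l$, and define
$$
N_{j,i}=(\Delta_jq)(K_i\pi)-(K_iq)(\Delta_j\pi),\qquad \ell\le i\le j .
$$
Note that $N_{j,j}=N_{j,j-1}$. Averaging over the two halves of a dyadic interval gives
$$
K_{j-1}\mu^{(j)}-\mu^{(j-1)}=-\frac{N_{j,j}\,\Delta_j\pi}{K_{j-1}\pi\,\{(K_{j-1}\pi)^2-(\Delta_j\pi)^2\}} .\tag{B.3}
$$
Adding a constant to $\mu$ does not change $N_{j,i}$. To bound $N_{j,i}(a)$ we may thus assume $\mu(a)=0$, in which case $|K_iq(a)|\le C2^{-i\beta}$. This gives
$$
|\Delta_j\pi|\le C2^{-j\alpha},\qquad |N_{j,j}|\le C2^{-j\beta},\qquad |N_{j,j}-N_{j,i}|\le C(2^{-i\beta-j\alpha}+2^{-j\beta-i\alpha}).\tag{B.4}
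$$

Let $\tilde\pi_l$ be the pilot histogram with about $\sqrt n$ bins, truncated to $[1/B,B]$. By Bernstein's inequality, $\max_l\|\tilde\pi_l-\pi_l\|_\infty\le n^{-c}$ for some $c>0$, with probability tending to one. We also condition on such a pilot.

Expand the reciprocal of the denominator in (B.3) about $(K_{j-1}\pi,\Delta_j\pi)=(\tilde\pi,0)$, to a fixed order for which the remainder is $O(n^{-1})$. In this polynomial and in $W$, substitute $K_j=K_\ell+\sum_{\ell<i\le j}\Delta_i$. Up to a uniform error $O(\ell/n)$, the difference $F^\circ-F_0$ becomes a sum of terms
$$
G\,N_{j,j}\,\Delta_j\pi_l\prod_{u=1}^p\Delta_{j_u}\pi_{l_u},\qquad j^*<j\le\bar j,\quad \ell<j_u\le j.\tag{B.5}
$$
Here $G$ is a monomial whose factors all have level $\ell$, and $p$ is bounded. Each vector $\mathbf y=(j,j_1,\dots,j_p)/\ell$ occurs in a bounded number of terms.

**Step 3 (choosing the corrections).** By (B.4), dropping the term (B.5) causes an error $O(n^{-b_0})$. Replacing $N_{j,j}$ by $N_{j,i}$, with $z=i/\ell$, causes an error $O(n^{-b(z)})$, and no error if $z=y$. The modified term is a difference of two monomials, each of cost $\operatorname{cost}(z)$.

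On the polytope (A.2), define
$$
\Gamma(\mathbf y,z)=\max\big\{b_0-r,\ \kappa-\operatorname{cost}(z),\ \min(b(z)-r,\,z-1)\big\}.
$$
By Lemma A.2, this continuous piecewise affine function is nonnegative and has finitely many zeros. Triangulate the polytope so that $\Gamma$ is affine on each simplex. The zeros in a simplex form a face, which must be a single vertex or empty. Hence $\Gamma\ge c\min\{1,\text{distance to the zero set}\}$. Since $n=2^\ell$, summing over the lattice with spacing $1/\ell$ gives
$$
\sum_{\mathbf y,z}n^{-\Gamma(\mathbf y,z)/2}\le C.\tag{B.6}
$$

For a given term, let $\gamma=\min_z\Gamma(\mathbf y,z)$, the minimum being over lattice values. If $b_0\ge r+\gamma$, drop the term. Otherwise $\operatorname{cost}(1)\le\kappa-\gamma$. This follows from $\Gamma(\mathbf y,1)\ge\gamma$ if $\gamma>0$, and from Lemma A.2 if $\gamma=0$. Keep the term, using the largest lattice value $z\le y$ with $\operatorname{cost}(z)\le\kappa-\gamma$. If $z<y$, then $\Gamma(\mathbf y,z+1/\ell)\ge\gamma$ forces $b(z+1/\ell)\ge r+\gamma$.

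In every case the error is $O(n^{-r-\gamma})$, and a kept term has cost at most $\kappa-\gamma$. Let $F$ be $F_0$ plus the kept terms. Adding errors and standard deviations, and using (B.1), (B.2) and (B.6), we obtain
$$
\|\Pi F-\Pi(W\theta)\|_2\le Cn^{-r},\qquad \operatorname{Var}\langle\varphi,\hat F\rangle\le Cn^{\kappa-1}\|\varphi\|_2^2.\tag{B.7}
$$

**Step 4 (level and power).** Put $M_\xi=\Pi(F-\xi W)$. The centered versions of $\Pi\hat F_i$ and $\Pi\hat W_i$ lie in a space of dimension $k$. Their covariance operators have norm at most $v=Cn^{\kappa-1}$, and $v\sqrt k\le Cn^{-2r}$.

An inner product between errors from different copies has second moment at most $kv^2$. All the $M_\xi$ lie in one plane, and the projection of each error on that plane is $O_p(\sqrt v)$. Therefore, uniformly over the class and over $|\xi|\le B$,
$$
\big|T(\xi)-\|M_\xi\|_2^2\big|\le\tfrac12\|M_\xi\|_2^2+O_p(n^{-2r}).\tag{B.8}
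$$
If $\theta\equiv\xi$, then $\|M_\xi\|_2\le Cn^{-r}$ by (B.7). A large $C_1$ thus controls the level.

For the power, note that $W\ge B^{-J}$. The average of $W(\theta-\xi)$ over a bin equals the average of $W$ times the value of $\theta-\xi$ at some point of that bin. Group the bins into blocks of $D$ bins, where $D\ge2\lceil s\rceil$ is a fixed power of two. On each block, $\theta-\xi$ is within $Ck^{-s}$ of a polynomial of degree less than $\lceil s\rceil$. The points from alternate bins are at least $1/k$ apart. Lagrange interpolation therefore bounds this polynomial on the block by a constant times its largest absolute value at these points. Summing over blocks gives
$$
\|\Pi\{W(\theta-\xi)\}\|_2\ge c\,d(P)-Ck^{-s}\qquad\text{for all }\xi .
$$
Together with (B.7) and (B.8), this gives power at least $1-\epsilon$ once $d(P)\ge C_\epsilon n^{-r}$. $\square$

## C Proof of the lower bounds in Theorem 3.1

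Let $m$ be the smallest minimizer in (1.1). Put $\rho=c_0n^{-r}$, where $c_0$ is a small constant, and $k=\lceil n^{r/s}\rceil$. Until Step 6, assume $m\ge1$. With $y,y'$ from Lemma A.1, let
$$
\delta=n^{-y}\le\delta'=n^{-y'},
$$
and fix an integer $N>1/(y'-1)$.

**Step 1 (an auxiliary experiment).** Let $\mathcal X=\{1,\dots,J\}\times[0,1]$. For a function $u$ on $\mathcal X$, put $\bar u=J^{-1}\sum_lu_l$ and $\|u\|_\gamma=\max_l(\|u_l\|_\infty+[u_l]_\gamma)$. This norm is submultiplicative.

Consider pairs $g=(f,u)$ with $|f-1|\le1/2$ and $|u|\le1/2$, where $f=1$ and $u=0$ near doses $0$ and $1$. Let $X=(l,a)$ be uniform on $\mathcal X$, and let $R\in\{-1,1,*\}$ satisfy
$$
P(R=\pm1\mid X)=\tfrac14f(X)\{1\pm u(X)\},\qquad P(R=*\mid X)=1-\tfrac12f(X).
$$
If $R=\pm1$, report $(L,A,Y)=(l,a/2,R)$. Otherwise report $L=l$, $A=(1+a)/2$, and a fair random sign as $Y$. The reported law has $p_l=1/J$ and
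$$
\pi_l(a/2)=f_l(a),\quad \pi_l\big(\tfrac{1+a}2\big)=2-f_l(a),\quad \mu_l(a/2)=u_l(a),\quad \mu_l\big(\tfrac{1+a}2\big)=0 .
$$
It is null if $\bar u=0$, and in general $d(P)\ge\|\bar u\|_2/2$. It suffices to construct two priors on $g$ that are hard to distinguish from $n$ copies of $(X,R)$.

**Step 2 (a perturbation that depends on the design).** Fix a nonzero smooth function $\psi\ge0$ supported in $[1/4,3/4]$. Let $\vartheta$ be $\rho$ times the sum of its rescaled copies on $k$ equal bins.

Take a smooth partition of unity $\chi_w(a)=\chi(a/\delta'-w)$, $w\in\mathbb Z$, with $\chi$ supported in $[-1,1]$. Put $\vartheta_w=\vartheta\chi_w$, and discard indices with $\vartheta_w\equiv0$. Let $\omega_w(a)=\omega(a/\delta'-w)$, where $\omega$ is smooth, equals one on $[-2,2]$, and is supported in $(-3,3)$. Call $H_w=[(w-3)\delta',(w+3)\delta']$ a *window*. For large $n$, each window lies in the middle three fifths of one bin.

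For a count vector $\nu\in\mathbb N_0^J$ with $|\nu|\le m$, let $\Phi(\nu)$ be $J$ times the unit vector of the first index $l$ with $\nu_l=0$. Such an index exists because $m<J$. By Newton interpolation there are unique $c_\eta\in\mathbb R^J$ such that
$$
\Phi(\nu)=\sum_{|\eta|\le m}c_\eta\binom\nu\eta\qquad(|\nu|\le m).
$$
Averaging over coordinates shows that $\bar c_0=1$ and that $\bar c_\eta=0$ for $\eta\ne0$.

Let $\mathbf x=(x_i)$ be a list of at most $N$ points of $\mathcal X$. Let $\nu(z)$ count, by stratum, those with dose in $I_z=[z,z+\delta]$. Define
$$
V_w((l,a);\mathbf x)=\frac1\delta\int\vartheta_w(z)\Big\{1_{I_z}(a)\sum_{|\eta|<m}c_{\eta,l}\binom{\nu(z)}\eta+\omega_w(a)\sum_{|\eta|=m}c_{\eta,l}\binom{\nu(z)}\eta\Big\}dz .
$$
The integrand vanishes unless $I_z$ contains $a$ or a dose from $\mathbf x$, so $|V_w|\le C\rho$. The average of $V_w$ over $l$ is $\theta_w(a):=\delta^{-1}\int_{a-\delta}^a\vartheta_w$, which does not depend on $\mathbf x$.

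Call a list *critical* if it contains $m$ points with doses in an interval of length $\delta$, together with another point within $6\delta'$ of them. We claim that
$$
V_w(x_i;\mathbf x)=0\quad\text{for all }i,\text{ if }\mathbf x\text{ is not critical.}\tag{C.1}
$$
Fix $z$ in the support of $\vartheta_w$. If $|\nu(z)|<m$, the second sum vanishes. Otherwise $|\nu(z)|=m$ and there is no other point in $H_w$, so $\omega_w(a_i)=1_{I_z}(a_i)$ for all $i$. In both cases the braces at $x_i=(l_i,a_i)$ equal $1_{I_z}(a_i)\Phi_{l_i}(\nu(z))$. This is zero, because $a_i\in I_z$ implies $\nu_{l_i}(z)\ge1$.

**Step 3 (separation of variables).** Let $\gamma_1,\dots,\gamma_D\ge0$ have sum less than one, and consider
$$
\mathcal K(a_1,\dots,a_D)=\delta^{-1}\int\vartheta_w(z)\prod_{i=1}^D1_{I_z}(a_i)\,dz .
$$
We claim that $\mathcal K$ is a signed mixture of products $\prod_ie_i(a_i)$, where each $e_i$ is smooth, is supported in $H_w$, and has $\|e_i\|_{\gamma_i}\le1$. The mixing measure has total variation at most $C\rho\,\delta^{-\sum\gamma_i}$.

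In the variables $a_i/\delta$, the Fourier transform of $\mathcal K$ is bounded in modulus by
$$
C|G(\xi_1+\dots+\xi_D)|\prod_i(1+|\xi_i|)^{-1},
$$
where $G$ is the Fourier transform of $\vartheta_w(\delta\,\cdot)$. The $L_1$ norm of a Fourier transform is invariant under dilation, and $\vartheta_w(\delta'\,\cdot)/\rho$ has bounded support length and bounded second derivative. Hence $\|G\|_1\le C\rho$.

Choose exponents $P_i$ with $1-1/P_i>\gamma_i$ and $\sum_i(1-1/P_i)=1$. Then $(1+|\xi|)^{\gamma_i-1}\in L_{P_i}$, so by Young's inequality the convolution of these $D$ functions is bounded. It follows that the Fourier transform of $\mathcal K$, weighted by $\prod_i(1+|\xi_i|)^{\gamma_i}$, has integral at most $C\rho$.

Now invert the transform, multiply by $\prod_i\omega_w(a_i)$, which is one on the support of $\mathcal K$, and expand into sines and cosines. The claim follows because the $\gamma$-norm of $\omega_w(a)e^{\mathrm i\xi a/\delta}$ is at most $C\{(1+|\xi|)/\delta\}^\gamma$.

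Each $\binom{\nu(z)}\eta$ is $1/\eta!$ times a sum, over ordered tuples of $|\eta|$ distinct points with prescribed strata, of products of $1_{I_z}(a_i)$. Apply the claim with exponents $(\beta,\alpha,\dots,\alpha)$ when $|\eta|<m$. When $|\eta|=m$, apply it with $m$ exponents equal to $\alpha$, and use $\|\omega_w\|_\beta\le C\delta'^{-\beta}$. Lemma A.1 shows that these sums of exponents are below one. We conclude that $U_w:=V_w-\theta_w$ is a signed mixture of functions
$$
(x;\mathbf x)\mapsto u(x)\sum_{i_1,\dots,i_j\text{ distinct}}e_1(x_{i_1})\cdots e_j(x_{i_j}),\qquad 0\le j\le m.\tag{C.2}
$$
Here $\bar u=0$, $\|u\|_\beta\le1$, $\|e_i\|_\alpha\le1$, and all factors are supported in $H_w$. By Lemma A.1, the total variation of the mixture is at most
$$
C\rho\big(\delta^{-\beta-(m-1)\alpha}+\delta'^{-\beta}\delta^{-m\alpha}\big)\le Cc_0 .
$$

**Step 4 (from signed measures to priors).** Let $\zeta_1,\zeta_2,\dots$ be commuting formal variables with $\zeta_i^2=0$. For $g=(f,u)$, put
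$$
\hat g(\mathbf x)=\prod_if(x_i)\{1+\zeta_iu(x_i)\},\qquad (f,u)\star(f',u')=(ff',u+u').
$$
Then $\widehat{g\star g'}=\hat g\,\hat g'$. For a signed measure $\sigma$, put $\hat\sigma=\int\hat g\,d\sigma$, and let $\star$ also denote convolution of measures. All identities in this step are for lists of length at most $N$.

Let $\mathcal G(\epsilon)$ consist of the continuous pairs that equal $(1,0)$ outside $H_w$ and satisfy $\bar u=0$, $\|f-1\|_\alpha\le\epsilon$ and $\|u\|_\beta\le\epsilon$.

Evaluate (C.2) at $x=x_i$, multiply by $\zeta_i$, and sum over $i$. The result is the coefficient of $v_0v_1\cdots v_j$ in $\hat g$ for $g=(1+v_1e_1+\dots+v_je_j,\ v_0u)$. This is a polynomial of degree at most $N$ in each variable. The coefficient is therefore a fixed linear combination of its values on a grid in $[0,1/m]^{j+1}$. Hence there is a signed measure $\sigma$ on $\mathcal G(1)$, of total variation at most $Cc_0$, with
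$$
\hat\sigma(\mathbf x)=\sum_i\zeta_iU_w(x_i;\mathbf x).
$$

Fix a small $\epsilon_0\in(0,1)$. A $\star$-product of at most $N+1$ elements of $\mathcal G(1)$ lies in $\mathcal G(2^{N+1})$. For such a product $g$, put $g_v=(1+v(f-1),vu)$. The transform $\hat g_v$ is a polynomial in $v$ of degree at most $2N$. Thus $\hat g=\sum_{j=0}^{2N}h_j\hat g_{v_j}$, for fixed weights $h_j$ and nodes $v_j\in[0,2^{-N-1}\epsilon_0]$.

Let $\mathsf T$ be the operator on measures that replaces a point mass at $g$ by masses $h_j$ at $g_{v_j}$. It preserves transforms and produces measures on $\mathcal G(\epsilon_0)$. Let $|\mathsf T|$ be the same operator with weights $|h_j|$. Define
$$
\mathsf AQ=|\mathsf T|\Big(Q\star\sum_{j=1}^N\frac{|\sigma|^{\star j}}{j!}\Big).
$$
For small $c_0$, the operator $\mathsf A$ multiplies the mass of a positive measure on $\mathcal G(\epsilon_0)$ by at most $1/2$. Let $Q_0$ be the probability measure proportional to $\sum_{j\ge0}\mathsf A^j\delta_{(1,0)}$. Then $Q_0\ge\mathsf AQ_0$, so for $\tau\in\{-1,0,1\}$ the measure
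$$
Q_\tau=Q_0+\mathsf T\Big(Q_0\star\sum_{j=1}^N\frac{\tau^j\sigma^{\star j}}{j!}\Big)
$$
is nonnegative. Since $\hat\sigma^{N+1}=0$, we have
$$
\hat Q_\tau=\hat Q_0\exp(\tau\hat\sigma).\tag{C.3}
$$
Taking the empty list shows that $Q_\tau$ has mass one.

Assign a value $\tau$ to each bin, and let $\tau(w)$ be the value for the bin containing $H_w$. Independently for each window, draw $(f_w,u_w)$ from that window's measure $Q_{\tau(w)}$. Set
$$
f=\prod_wf_w,\qquad u=\sum_w\{u_w+\tau(w)\theta_w\}.
$$
Under the null prior, every $\tau$ is zero. Under the alternative prior, the values are independent fair signs.

Each dose lies in at most seven windows, so $\|f-1\|_\alpha+\|\sum_wu_w\|_\beta\le C\epsilon_0$. Under the null prior, $\bar u=0$. Under the alternative, $\bar u$ is a moving average of $\vartheta$ with a sign attached to each bin. It is infinitely differentiable, has $s$-Hölder norm at most $C\rho k^s\le Cc_0$, and satisfies $\|\bar u\|_2\ge c\rho$. Choosing first $\epsilon_0$ and then $c_0$ small places all the reported laws in $\mathcal P(\alpha,\beta)$.

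**Step 5 (the likelihood of a cluster).** The design $(X_i)$ is uniform under both priors, so we condition on it. Join two points if their doses are within $6\delta'$, and call the connected components *clusters*. The probability that some cluster has more than $N$ points is at most $n(Cn\delta')^N=o(1)$. We exclude this event.

Different clusters meet disjoint sets of windows, so their responses are independent given the signs. A cluster that meets a window lies in one bin. For any sublist $\mathbf x$ of it, (C.3) gives
$$
\mathbb E_\tau\hat g(\mathbf x)=\mathbb E_0\hat g(\mathbf x)\,\exp\Big\{\tau\sum_i\zeta_i\sum_wV_w(x_i;\mathbf x)\Big\}.\tag{C.4}
$$

The probability of any response pattern in the cluster is a fixed linear combination of the coefficients of (C.4) over sublists. It is also bounded below by a positive constant. By (C.1), a noncritical cluster has the same response law for every $\tau$. For a critical cluster, $|V_w|\le C\rho$ shows that the likelihood ratio of $\tau=\pm1$ against $\tau=0$ has the form
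$$
1+\tau o+e,\qquad |o|\le C\rho,\quad |e|\le C\rho^2,\quad \mathbb E_0o=\mathbb E_0e=0 .
$$

**Step 6 (conclusions).** Suppose a bin contains $M$ critical clusters. Let $v_1,v_2,v_3$ be the sums of $\mathbb E_0o^2$, $\mathbb E_0oe$ and $\mathbb E_0e^2$ over them. With $\tau,\tau'$ independent fair signs, the second moment of the mixture likelihood ratio for this bin is at most
$$
\mathbb E\,e^{\tau\tau'v_1+(\tau+\tau')v_2+v_3}\le e^{v_3}\cosh(v_1)\cosh(2v_2)\le e^{C\rho^4M^2}.
$$

The expected number of critical $(m+1)$-tuples in a bin is at most
$$
\Lambda:=C\frac nk(n\delta)^{m-1}(n\delta')=C\frac{n^{1-\kappa}}k\le Cn^{2r-r/(2s)}.
$$
Distinct clusters supply disjoint tuples, so $\mathbb EM^2\le\Lambda^2+\Lambda\le Cn^{4r-r/s}$.

The bins are conditionally independent. The conditional chi-squared divergence is therefore at most $e^Z-1$, where $Z=C\rho^4\sum_{\text{bins}}M^2$ and $\mathbb EZ\le Cc_0^4$. The total variation distance between the two mixtures is at most
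$$
o(1)+\mathbb E\min\{1,(e^Z-1)^{1/2}\}\le o(1)+Cc_0^2 .
$$
Taking $c_0$ small proves the lower bound when $m\ge1$.

If $m=0$, take $f=1$, and let $u$ be $\vartheta$ multiplied by $\tau$ on each bin. Treat every observation as a critical cluster. The same calculation applies with $\Lambda=n/k$ and $\kappa=0$.

For the second statement of the theorem, carry out the construction with $J-1$ strata. Then, with probability $1/2$, replace each observation by one with $L=J$, dose $A+1/2$ modulo one, and a fair sign as outcome. Since $\pi_l(a+1/2)=2-\pi_l(a)$, the new dose is uniform. The curve is halved, the assumptions still hold, and total variation cannot increase. $\square$

## D Proof of Theorem 3.2

The lower bound follows from Theorem 3.1. For the upper bound, the definition of $r$ gives $r/\alpha\le1+\kappa<2$ and $r/\beta\le y^*$.

Form the terms (B.5) using the exponents $(\alpha,0)$. Drop those with $p\ge1$. In the others, replace $N_{j,j}$ by $N_{j,\ell}$. Call the resulting function $F_1$, and put
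$$
\mathcal V=\sum_l\sum_{j^*<j\le\bar j}(\Delta_j\pi_l)^2 .
$$
The monomials at level $j$ have cost $j/\ell-1$, and $\bar j\le(1+\kappa)\ell+1$. By (B.1) and a geometric sum, the estimates of $F_0$, $F_1$ and $\mathcal V$ all satisfy the variance bound in (B.7). This holds under both models, since it uses only Assumption D and the truncation of the pilot.

Under $\mathcal P(\alpha,0)$, each dropped or modified term causes an error $O(n^{-2\alpha})$, and there are $O(\ell^C)$ terms. Since $2\alpha>r$, the function $F_1$ satisfies (B.7). Also $\|\mathcal V\|_\infty\le Cn^{-2\alpha}=o(n^{-r})$.

Under $\mathcal P(0,\beta)$, the function $F_0$ satisfies (B.7), because $2^{-j^*\beta}\le n^{-r}$. Centering $\mu$ as in (B.4) gives
$$
|N_{j,\ell}\,\Delta_j\pi|\le C\{2^{-j\beta}+(\Delta_j\pi)^2\}.
$$
Hence $\|\Pi(F_1-F_0)\|_2\le C(n^{-r}+\|\Pi\mathcal V\|_2)$.

Compute $T_{\mathcal V}=\langle\Pi\hat{\mathcal V}_1,\Pi\hat{\mathcal V}_2\rangle$ from the two sets of subsamples. Run the test of Subsection 2.2 with $F_1$ if $T_{\mathcal V}\le C_2n^{-2r}$, and with $F_0$ otherwise. As in (B.8),
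$$
\big|T_{\mathcal V}-\|\Pi\mathcal V\|_2^2\big|\le\tfrac12\|\Pi\mathcal V\|_2^2+O_p(n^{-2r}).
$$

Choose $C_2$ so that $F_1$ is selected with probability at least $1-\epsilon$ under $\mathcal P(\alpha,0)$. Next choose $C_3$ so that $F_0$ is selected with probability at least $1-\epsilon$ whenever $\|\Pi\mathcal V\|_2>C_3n^{-r}$. For the remaining laws in $\mathcal P(0,\beta)$, both $F_0$ and $F_1$ satisfy (B.7). Step 4 of Appendix B and a union bound complete the proof. $\square$

## E Proof of Theorem 3.3

Assume $\|\psi\|_\infty\le1$. Consider the null laws
$$
\pi_{1,2}=1\pm e,\qquad \mu_{1,2}=\pm u,
$$
where $e,u$ are continuous, $\int e=0$, and $\|e\|_\infty,\|u\|_\infty\le1/4$. These pairs form a complete metric space in the supremum norm, and each rejection probability is continuous on it. The closed sets
$$
\{(e,u):\mathbb E\phi_n\le\alpha_0+\epsilon\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots,
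$$
cover the space. By Baire's theorem, one of them has nonempty interior. It therefore contains, for some $(e,u)$ and some $0<\eta\le1/4$, every $(e+e',u+u')$ with $e',u'$ continuous, $\int e'=0$ and $\|e'\|_\infty,\|u'\|_\infty\le\eta$.

Define $Q\in\mathcal C$ by
$$
\pi_{1,2}=1\pm e,\qquad \mu_{1,2}=\pm u+\eta^2(1\mp e)\psi .
$$
Its curve is $\eta^2\psi$.

Fix $n\ge n_0$ and a large integer $M$. Choose a continuous function $b$ supported in $[0,1]$, with $\int b=0$, $|b|\le1$, and $|b|=1$ on $[0,1]$ outside a set of measure $1/M$. With independent fair signs $\tau_j$, put
$$
S(a)=\sum_{j=0}^{M-1}\tau_jb(Ma-j),\qquad e'=\eta S,\qquad u'=\eta(1-e^2)\psi S .
$$
Every resulting null law has rejection probability at most $\alpha_0+\epsilon$.

At a dose where $S^2=1$, averaging over the sign gives
$$
\mathbb E\pi_{1,2}=1\pm e,\qquad \mathbb E(\pi\mu)_{1,2}=\pm(1\pm e)u+\eta^2(1-e^2)\psi .
$$
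These are the corresponding values under $Q$, and they determine the law of $(L,Y)$ given that dose.

Doses are uniform under all these laws. With probability $1-O(n^2/M)$, they fall in distinct cells and at points where $S^2=1$. On that event the mixture of null laws agrees with $Q^n$. Letting $M\to\infty$ gives $\mathbb E_Q\phi_n\le\alpha_0+\epsilon$ for every $n\ge n_0$. $\square$
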